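\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Non-Separability\\ in Bilinear Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strongly convex-concave saddle-point problems coupled by an $n\times d$ matrix, $n\geqslant d$, whose other terms are arbitrary and known through a proximal operator. Accelerated variance reduction solves them in about $T$ passes over the matrix, where $T$ is the normalized root-mean-square singular value. We show that for algorithms with limited memory that use arbitrary data-independent linear sketches of the matrix, the optimal number of passes is $\sqrt T+T(d/n)^{1/4}$ up to logarithmic factors, for every aspect ratio, as soon as $d\geqslant T^4$. Thus (a) on square matrices no sketch improves on accelerated SVRG, (b) on tall matrices it is polynomially suboptimal, and (c) non-separable losses are polynomially harder than separable ones. The lower bound makes no linear-span assumption and allows super-polynomially many proximal steps. The upper bound also improves the running time. It is attained by a method that turns sampled entries into exactly Gaussian noise, which makes its own trajectory predictable.
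\end{abstract}

\section{Introduction}

When a loss is a sum over observations, a single row of the design matrix is enough to make progress, and variance reduction exploits this very efficiently~\cite{svrg,saga,spdc}. Many losses are not such sums, e.g., surrogates to the area under the ROC curve or robust risks. Balamurugan and Bach~\cite{bb} showed that variance reduction remains possible for them, through the formulation
\begin{equation}\label{eq:saddle}
\min_{x\in\rb^d}\max_{y\in\rb^n}\ y^\top Kx+M(x,y),
\end{equation}
where the matrix $K$ is subsampled and $M$ is only accessed through its proximal operator.

To our knowledge, their accelerated method still has the best published bound for general dense matrices and general $M$, up to logarithmic terms. It is however slower by a factor $\sqrt{n/d}$ than methods for separable losses. Its authors observe that their row and column sampling schemes suit nearly square matrices, and they suggest using other sketches of $K$. This leaves two questions: how much can be gained by \emph{any} sketch, and is a non-separable loss really harder than a separable one?

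We answer both by determining the optimal number of passes over the data. Let $T$ be the number of passes made by the method of~\cite{bb} (see Eq.~\eqref{eq:T}). Our contributions are as follows:
\begin{itemize}
\item[--] We give in Sections~\ref{sec:algo} and~\ref{sec:acc} an algorithm that needs about $\sqrt T+T(d/n)^{1/4}$ passes, and about as many proximal steps as the accelerated batch method.
\item[--] We prove in Section~\ref{sec:lower} that this is optimal for all aspect ratios $n/d$, among algorithms with limited memory that use data-independent linear sketches. For $n=d$, this establishes the optimality of accelerated SVRG.
\item[--] We deduce in Section~\ref{sec:cons} that giving up separability costs a factor that can be as large as $(n/d)^{1/4}$, and never more, relative to the bound for separable losses.
\end{itemize}

\section{Non-Separable Bilinear Saddle-Point Problems}\label{sec:setup}

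By symmetry we take $n\geqslant d$. We make the following assumptions on Eq.~\eqref{eq:saddle}:
\begin{itemize}
\item[(A)] $M$ is closed, proper and strongly $(\lambda,\gamma)$-convex-concave. Rescaling $x$ by $\sqrt\lambda$ and $y$ by $\sqrt\gamma$ divides $K$ by $\sqrt{\lambda\gamma}$, so we assume from now on that $\lambda=\gamma=1$. For every $\eta>0$, the operator
\[\textstyle \prox^\eta(x',y')=\arg\min_x\max_y\ \eta M(x,y)+\frac12\|x-x'\|^2-\frac12\|y-y'\|^2\]
can be evaluated in time $t_{\prox}\geqslant n$.
\item[(B)] We know bounds $L\geqslant\|K\|_{\op}$ and $F\geqslant\|K\|_F$.
\item[(C)] $K$ has at most $N\geqslant n$ non-zero entries, which are given as a list. Reading an entry, an arithmetic operation, and drawing a standard random variable take unit time.
\end{itemize}
We write $z=(x,y)$, $Bz=(K^\top y,-Kx)$, and $z_\ast=(x_\ast,y_\ast)$ for the saddle point. For $M(x,y)=f(x)-g(y)$, the problem is to minimize $g^\ast(Kx)+f(x)$. The loss $g^\ast$ is \emph{separable} if it is a sum of functions of single coordinates. Our bounds are expressed with
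\begin{equation}\label{eq:T}
T=F\sqrt{n/N}\qquad\text{and}\qquad \Pi=1+\sqrt T+T\,(d/n)^{1/4}.
\end{equation}
For dense matrices, $N=nd$ and $T=F/\sqrt d$ is the root-mean-square singular value. The notation $\tilde O$ hides powers of $\log n$.

\subsection{Existing algorithms}

\textbf{General problems.} The accelerated forward-backward algorithm~\cite{cp,bb} needs about $L$ passes and accelerated SVRG~\cite{bb} about $T$. The latter bound was extended to other geometries in~\cite{cjst19} and obtained with a single loop in~\cite{am}. Coordinate methods~\cite{cjst20} improve on it for numerically sparse matrices, but not in the dense worst case.

\textbf{Special structures.} For separable losses, $1+T\sqrt{d/n}$ passes suffice~\cite{spdc}. For tall matrix games with $y$ in the simplex, \cite{ball} improves on variance reduction by using the stability of the softmax. The number of exact matrix-vector products for such games was settled for deterministic algorithms in~\cite{kos}, without a gain in running time.

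\subsection{Existing lower bounds}

Known lower bounds for saddle-point problems treat as a black box either the whole matrix~\cite{ox} or the components of a prescribed finite sum~\cite{hxz}. They do not apply to algorithms that are free to choose how to split $K$. For these, some resource has to be limited, since one pass is enough to store the matrix. We limit the memory, as is done for other optimization problems in~\cite{dks,mssv}.

\subsection{Sketching algorithms and summary of complexities}\label{sec:model}

A \emph{sketching algorithm with $S$ bits} has free access to a random seed, independent of the problem, which determines matrices $W_1,W_2,\ldots\in\rb^{n\times d}$. Its \emph{configuration} consists of $S$ bits, and of the numbers of measurements and proximal calls made so far. Depending on the seed and the configuration, it does one of three things:
\begin{itemize}
\item[--] it takes the next measurement $\tr(W_s^\top K)$;
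\item[--] it calls $\prox^\eta$, at any point and with any $\eta$;
\item[--] it stops and outputs a point.
\end{itemize}
Answers are exact. After each answer, the $S$ bits are replaced by an arbitrary measurable function of the seed, the configuration and the answer. A \emph{pass} is $nd$ measurements.

This covers batch first-order methods, uniform sampling of entries, rows or columns, random reshuffling, and Gaussian, Hadamard or sparse sketches, combined with any form of variance reduction, acceleration or preconditioning that fits in memory. It does not cover sampling probabilities that depend on the data. Note however that the bounds of~\cite{bb} for non-uniform sampling are attained within the model, up to logarithmic terms, by uniform sampling after random rotations.

Let $\mathcal P(n,d,T)$ be the class of problems satisfying (A) with $\|K\|_F\leqslant T\sqrt d$ and $\|z_\ast\|\leqslant1$. An algorithm \emph{solves it to precision $\varepsilon$} if, on every such problem, its output satisfies $\|z-z_\ast\|^2\leqslant\varepsilon$ with probability at least $2/3$. Table~\ref{tab} summarizes the results.

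\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
 & Number of passes\\ \hline
Accelerated forward-backward~\cite{cp,bb} & $1+L$\\
SVRG and SAGA~\cite{bb} & $1+T^2$\\
Accelerated SVRG~\cite{bb,cjst19,am} & $1+T$\\ \hline
Accelerated Gaussian SVRG (Theorems~\ref{th:acc} and~\ref{th:sketch}) & $1+\sqrt T+T(d/n)^{1/4}$\\
Lower bound for sketching algorithms (Theorem~\ref{th:lower}) & $1+\sqrt T+T(d/n)^{1/4}$\\ \hline
Separable losses only~\cite{spdc} & $1+T(d/n)^{1/2}$\\ \hline
\end{tabular}
\caption{Complexities for a dense $n\times d$ matrix with $n\geqslant d$, without logarithmic terms.}\label{tab}
\end{table}

\section{Gaussian SVRG: Variance Reduction with Predictable Iterates}\label{sec:algo}

SVRG estimates $Bz$ by $B\tilde z$ plus a random estimate of $B(z-\tilde z)$. For a given variance, the number of sampled entries is proportional to $\|z-\tilde z\|^2$. We would like to move the reference point $\tilde z$ along a line that predicts the iterates, which needs no additional pass. Two changes make such a prediction accurate.

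\textbf{Exactly Gaussian estimates.} The law of the usual sampling noise depends on the iterates, and a non-linear proximal operator turns changes of this law into movements of the mean. We remove this dependence, at a constant factor in cost (see the proof in Appendix~\ref{app:gauss}).

\begin{lemma}\label{lem:gauss}
Assume (B)-(C). After a preprocessing in time $O(N)$, for any $\delta\in\rb^d$ and $\sigma>0$, we can draw an exact sample from $\Nc(K\delta,\sigma^2I)$ in expected time $O(n+F^2\|\delta\|^2/\sigma^2)$. The same holds for $K^\top$.
\end{lemma}

The proof uses Poisson rejection, a classical tool in exact simulation~\cite{br} (see~\cite{fors} for a recent use). Conversions of coin flips to Gaussian variables appear in statistical reductions~\cite{bbh,lw}, and~\cite{ball} uses rejection sampling to decouple the iterates from the randomness of a data structure.

\textbf{Damping.} The iterates may rotate quickly. We attach $z$ to a moving average $w$ of its past values, which damps these rotations without slowing down convergence. This is a single-loop analog of the proximal regularization in~\cite{catalyst,bb}. Combined with the extrapolated step of~\cite{cp,bb,mt}, it gives Algorithm~\ref{algo}, where $P$ controls the number of exact passes and
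\[\Sigma=\mathrm{Diag}\big((nd)^{-1/2}I_d,\ n^{-1}I_n\big).\]
The following theorem is proved in Appendix~\ref{app:main}.

\begin{algorithm}[t]
\caption{Gaussian SVRG}\label{algo}
\begin{algorithmic}
\REQUIRE Matrix $K$, operator $\prox$, bound $L$, iterate $z_0$, parameter $P\geqslant1$, precision $\varepsilon\leqslant1/2$
\STATE Set $\eta=1/(16(L+P))$, $\beta=P\eta$, $q=1-\eta/8$, and $z_{-1}=w_0=z_0$
\STATE Set $R=\eta^{-1}\|\prox^\eta(z_0-\eta Bz_0)-z_0\|$ (if $R=0$, return $z_0$)
\STATE Set $\theta_k=\min\{1,(k+1)\eta\}$, $s_k=\sqrt\eta\,R\,\theta_kq^{k/2}$, and $k_{\max}=\lceil8\eta^{-1}\log(700/(\eta^2\varepsilon))\rceil$
\STATE Split $\{0,1,2,\dots\}$ into epochs, the epoch starting at $k_0$ having length $\lceil\theta_{k_0}/\beta\rceil$
\FOR{$k=0$ to $k_{\max}-1$}
\IF{$k$ starts an epoch}
\STATE Set $k_0=k$, compute $Bz_k$, $Bz_{k-1}$, $Bw_k$ exactly, and set $\tilde z_k=2z_k-z_{k-1}$
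\ELSE
\STATE Set $\tilde z_k=z_{k_0}+(k+1-k_0)\beta(z_{k_0}-w_{k_0})$
\ENDIF
\STATE Set $\delta_k=2z_k-z_{k-1}-\tilde z_k$, and draw $b_k\sim\Nc(B\delta_k,(s_k/\eta)^2\Sigma)$ with Lemma~\ref{lem:gauss}
\STATE $z_{k+1}=\prox^\eta\big[z_k-\beta(z_k-w_k)-\eta(B\tilde z_k+b_k)\big]$ and $w_{k+1}=w_k+\beta(z_k-w_k)$
\ENDFOR
\ENSURE Approximate solution $z_{k_{\max}}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Assume (A)-(B)-(C). The output $z$ of Algorithm~\ref{algo} satisfies $\E\|z-z_\ast\|^2\leqslant\varepsilon\|z_0-z_\ast\|^2$, and the expected running time is at most a constant times
\begin{equation}\label{eq:cost}
\Big[NP+F^2\Big(\frac n{P^3}+\frac{\sqrt{nd}}P+d\Big)+(L+P)\,t_{\prox}\Big]\log\frac{L+P}\varepsilon .
\end{equation}
\end{theorem}

\textbf{Origin of the gain.} Accelerated SVRG has the sampling cost $F^2n/P$, because the iterates move by $P^{-1/2}$ during an epoch. Here they still do. But with a fixed noise law, their \emph{mean} stays within $P^{-3/2}$ of a straight line, and Gaussian concentration shows that only a small part of their fluctuations reaches the low-dimensional variable $x$. Thus $x$ is predictable, and $Kx$ is the expensive product.

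\section{Acceleration}\label{sec:acc}

The term $F^2d$ in Eq.~\eqref{eq:cost} matters only when $P>\sqrt{n/d}$. We remove it with the proximal-point scheme of~\cite[Section 5]{bb}. Set $P=\min\{\Pi,\sqrt{n/d}\}$ and $1+\tau=\Pi/P$. Given $\bar z=(\bar x,\bar y)$, we add $\frac\tau2\|x-\bar x\|^2-\frac\tau2\|y-\bar y\|^2$ to the objective and divide it by $1+\tau$. We run Algorithm~\ref{algo} on this problem, from $\bar z$ and with precision $1/(4(1+\tau)^2)$, and take the output as the new $\bar z$. The next two results are proved in Appendices~\ref{app:acc} and~\ref{app:sketch}.

\begin{theorem}\label{th:acc}
Assume (A)-(B)-(C). For $\varepsilon\leqslant1/2$, the accelerated algorithm reaches $\E\|z-z_\ast\|^2\leqslant\varepsilon\|z_0-z_\ast\|^2$ in expected time at most a constant times
\[\Big[N+N^{3/4}n^{1/4}F^{1/2}+N^{1/2}(nd)^{1/4}F+(L+\Pi)\,t_{\prox}\Big]\log(1+L+\Pi)\log\frac1\varepsilon .\]
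\end{theorem}

The first three terms add up to $N\Pi$, to be compared with $N+N^{1/2}n^{1/2}F$ for accelerated SVRG. For dense matrices we may take $F\leqslant\sqrt d\,L$, and then $\Pi=O(1+L)$.

Lemma~\ref{lem:gauss} uses data-dependent sampling. This can be avoided, so that the algorithm belongs to the class covered by our lower bound.

\begin{theorem}\label{th:sketch}
For $1\leqslant T\leqslant n$, there is a sketching algorithm with $O(n\log n)$ bits that solves $\mathcal P(n,d,T)$ to precision $1/n$, with $\tilde O(\sqrt T+T(d/n)^{1/4})$ passes and $\tilde O(T\sqrt d)$ proximal calls.
\end{theorem}

\section{Lower Bound for Sketching Algorithms}\label{sec:lower}

Our main result, proved in Appendix~\ref{app:lower}, is that both terms are necessary.

\begin{theorem}\label{th:lower}
There are constants $c,C>0$ such that the following holds whenever $n\geqslant d\geqslant T^4$ and $T\geqslant C\log^4(2n)$. Every sketching algorithm that solves $\mathcal P(n,d,T)$ to precision $1/9$, with at most $c\,nd/T^3$ bits and at most $\exp(c\,d/T^2)$ proximal calls, makes in the worst case at least
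\[\frac{c}{\log^3n}\Big(\sqrt T+T\,(d/n)^{1/4}\Big)\]
passes. This is already true for $M(x,y)=f(x)-g(y)$ and $\|K\|_{\op}\leqslant T$, and when only $x_\ast$ is required.
\end{theorem}

The algorithm of Theorem~\ref{th:sketch} meets both resource limits, so the two theorems match up to logarithmic factors. The proof has three parts.

\textbf{A chain of products.} The loss hides $P\approx\Pi$ random directions $v_0,v_1,\dots$, and the matrix encodes an isometry $G$. The proximal operator reveals $v_{t+1}$ only to a query that has correlation about $1/P$ with $Gv_t$. Hidden chains go back to~\cite{nem}. To reach this threshold we use a version for convex sets of the ``wall'' of~\cite{wall}.

\textbf{Masking.} The useful part of $K$ has norm about $P$. It is surrounded by noise of norm $T$, which cancels in exact products but not in sketches. Any fixed small fraction of a pass then sees it with a signal-to-noise ratio of about $P/T$. This is below $1/P$ for $P\approx\sqrt T$.

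\textbf{Round trips.} Going from $\rb^d$ to $\rb^n$ and back multiplies the signal-to-noise ratio by $(P/T)^2\sqrt{n/d}$. This factor is below one for $P\approx T(d/n)^{1/4}$. If $G$ is the result of $O(\log n)$ round trips, a fraction of a pass is then almost independent of $G$.

\section{Consequences and Extensions}\label{sec:cons}

\begin{itemize}
\item[--] \textbf{Separable vs.\ non-separable losses}: The law of our hard matrices is invariant by rotations, so their rows have norm $O(T\sqrt{d/n})$ with high probability. On the same matrices, separable losses can thus be minimized in $\tilde O(1+T\sqrt{d/n})$ passes by sampling rows uniformly~\cite{spdc}. The ratio $\Pi/(1+T\sqrt{d/n})$ is of order $\min\{\sqrt T,(n/d)^{1/4}\}$.
\item[--] \textbf{Standard regularization}: The reference regularization in the experiments of~\cite{bb} corresponds to $F^2\approx n$. Separable losses then need $\tilde O(1)$ passes, accelerated SVRG needs $(n/d)^{1/2}$, and our method needs $(n/d)^{1/4}$. The latter is optimal at least for $n\leqslant d^{3/2}$.
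\item[--] \textbf{Monotone operators}: The proofs of Theorems~\ref{th:main}--\ref{th:sketch} only use that $\prox^\eta=(I+\eta A)^{-1}$ for a maximal $1$-strongly monotone operator $A$. They thus apply to every inclusion $0\in Az+Bz$ of this form.
\end{itemize}

\section{Conclusion}

We determined, up to logarithmic factors, how many passes sketching algorithms need on bilinear saddle-point problems of any shape. The lower bound is for high-dimensional problems and for sketches that do not depend on the data. Whether it extends to fully adaptive reading of the entries remains open. Our results are theoretical, and we have not tried to optimize the constants.

\appendix

\section{A Lyapunov Function for Pairs of Trajectories}\label{app:lyap}

We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$. We have $\prox^\eta=(I+\eta A)^{-1}$, where $A=(\partial_xM,-\partial_yM)$ is maximal and $1$-strongly monotone; see~\cite{bc} for the basic properties of resolvents. The matrix $B$ is skew-symmetric with norm at most $L$. With $e_k=-\eta(b_k-B\delta_k)$, Algorithm~\ref{algo} reads
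\begin{equation}\label{eq:iter}
\begin{aligned}
z_{k+1}&=(I+\eta A)^{-1}\big[z_k-\beta(z_k-w_k)-\eta B(2z_k-z_{k-1})+e_k\big],\\
w_{k+1}&=w_k+\beta(z_k-w_k),
\end{aligned}
\end{equation}
where $\eta L\leqslant1/16$ and $\eta\leqslant\beta\leqslant1/16$.

Consider two solutions $(z_k,w_k)$ and $(z'_k,w'_k)$ of Eq.~\eqref{eq:iter}, with arbitrary perturbations $e_k$ and $e'_k$. Set $a_k=z_k-z'_k$, $c_k=w_k-w'_k$, $r_k=a_k-c_k$, $\Delta_k=a_k-a_{k-1}$, $\phi_k=e_k-e'_k$, and
\[
E_k=\|a_k\|^2+\|c_k\|^2-2\eta\ip{B\Delta_k}{a_k}+\tfrac14\|\Delta_k\|^2,\qquad
D_k=\eta\|a_k\|^2+\beta\|r_k\|^2+\tfrac18\|\Delta_k\|^2 .
\]

\begin{lemma}\label{lem:lyap}
We have $\frac78\|a_k\|^2+\|c_k\|^2\leqslant E_k\leqslant4D_k/\eta$, and
\[E_{k+1}\leqslant E_k-D_k+2\ip{\phi_k}{a_k}+4\|\phi_k\|^2 .\]
\end{lemma}
\begin{proof}
The first claim follows from $|2\eta\ip{B\Delta_k}{a_k}|\leqslant\frac18(\|a_k\|^2+\|\Delta_k\|^2)$ and $\|c_k\|^2\leqslant2\|a_k\|^2+2\|r_k\|^2$. For the second, strong monotonicity of $A$ gives
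\[\ip{a_k-a_{k+1}-\beta r_k-\eta B(a_{k+1}-\Delta_{k+1}+\Delta_k)+\phi_k}{a_{k+1}}\geqslant\eta\|a_{k+1}\|^2 .\]
We multiply by two, use $\ip{Ba_{k+1}}{a_{k+1}}=0$, and add the identity $\|c_{k+1}\|^2=\|c_k\|^2+2\beta\ip{r_k}{c_k}+\beta^2\|r_k\|^2$. This leads to
\begin{align*}
E_{k+1}-E_k\leqslant{}&-2\eta\|a_{k+1}\|^2-\tfrac34\|\Delta_{k+1}\|^2-\tfrac14\|\Delta_k\|^2-(2\beta-\beta^2)\|r_k\|^2+2\ip{\phi_k}{a_k}\\
&-2\eta\ip{B\Delta_k}{\Delta_{k+1}}-2\beta\ip{r_k}{\Delta_{k+1}}+2\ip{\phi_k}{\Delta_{k+1}} .
\end{align*}
By Young's inequality, the second line is at most $\frac18\|\Delta_k\|^2+8\beta^2\|r_k\|^2+4\|\phi_k\|^2+\frac12\|\Delta_{k+1}\|^2$. We conclude with $-2\eta\|a_{k+1}\|^2\leqslant-\eta\|a_k\|^2+2\eta\|\Delta_{k+1}\|^2$ and $9\beta^2\leqslant\beta$.
\end{proof}

We use three consequences. Since $2\ip{\phi_k}{a_k}\leqslant\frac12D_k+\frac2\eta\|\phi_k\|^2$, we always have
\begin{equation}\label{eq:path}
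E_{k+1}\leqslant qE_k+3\eta^{-1}\|\phi_k\|^2 .
\end{equation}
If $\E\ip{\phi_k}{a_k}=0$ for all $k$, then
\begin{equation}\label{eq:mean}
\E E_{k+1}\leqslant(1-\eta/4)\,\E E_k+4\E\|\phi_k\|^2 .
\end{equation}
In that case we also have $\E E_{k+1}\leqslant q\E E_k-\frac\beta2\E\|r_k\|^2+4\E\|\phi_k\|^2$. For positive weights such that $q\omega_{k+1}\leqslant\omega_k$, multiplying by $\omega_k$ and summing over $k<k_{\max}$ gives
\begin{equation}\label{eq:sum}
\beta\sum_k\omega_k\E\|r_k\|^2\leqslant2\omega_0\E E_0+8\sum_k\omega_k\E\|\phi_k\|^2 .
\end{equation}

\section{Proofs for the New Algorithms}

\subsection{Gaussian estimates (Lemma~\ref{lem:gauss})}\label{app:gauss}

\textbf{From signs to a Gaussian variable.} Suppose we can draw independent signs in $\{-1,1\}$ with unknown mean $\mu$. A trial goes as follows. Draw $t\sim\Nc(1,1)$, reject if $t<0$, and draw a uniform sign $s$. Then draw a Poisson$(2t)$ number of signs and a Poisson$(1)$ number of pairs of signs. Accept $\zeta=st$ if all the single signs equal $s$ and every pair consists of two different signs.

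Let $\varphi$ be the standard Gaussian density. The proposal $\zeta$ has sub-density $\frac12\varphi(\zeta)e^{|\zeta|-1/2}$. The two tests succeed with probabilities $e^{-t(1-s\mu)}=e^{-|\zeta|+\mu\zeta}$ and $e^{-(1+\mu^2)/2}$. The product of the three is $\varphi(\zeta-\mu)/(2e)$. Thus a trial succeeds with probability $1/(2e)$, and the first accepted value has law $\Nc(\mu,1)$. The number of signs per trial has a finite exponential moment and the number of trials is geometric. The total number of signs therefore has exponential tails, uniformly in $\mu$.

\textbf{Bounded variables.} A variable $X\in[-b,b]$ gives a sign with mean $\E X/b$ by randomized rounding. We average $m=1+\lfloor b^2/\sigma^2\rfloor$ accepted values, multiply by $b$, and add an independent $\Nc(0,\sigma^2-b^2/m)$ variable. This is an exact sample from $\Nc(\E X,\sigma^2)$, and it uses $O(1+b^2/\sigma^2)$ copies of $X$ on average.

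\textbf{Matrix-vector products.} For a row $K_i\neq0$ and $\delta\neq0$, draw $j$ with probability $\pi_j=\frac12(K_{ij}^2/\|K_i\|^2+\delta_j^2/\|\delta\|^2)$ and set $X=K_{ij}\delta_j/\pi_j$. Then $\E X=(K\delta)_i$, and $|X|\leqslant\|K_i\|\|\delta\|$ by the arithmetic-geometric mean inequality. With alias tables, built once for $K$ and in time $O(n)$ for $\delta$, each draw takes constant time. We treat the rows independently and sum their costs. Zero rows and $\delta=0$ need no sampling. \qed

\subsection{Gaussian SVRG (Theorem~\ref{th:main})}\label{app:main}

By Lemma~\ref{lem:gauss}, $e_k=s_k\Sigma^{1/2}\xi_k$, where the $\xi_k=(\xi_k^x,\xi_k^y)$ are independent standard Gaussian vectors. Note that $\tr\Sigma\leqslant2$. We set $\ell=\eta k_{\max}\lesssim\log((L+P)/\varepsilon)$ and $u_k=z_k-w_k$. For a random vector $X$, we write $\|X\|_{L^2}^2=\E\|X\|^2$ and $\var X=\E\|X-\E X\|^2$.

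\textbf{Convergence.} We compare with the constant solution $z'_k=w'_k=z_\ast$, $e'_k=0$. Since $\E\|e_k\|^2\leqslant2\eta R^2q^k$, Eq.~\eqref{eq:mean} gives by induction
\begin{equation}\label{eq:conv}
\tfrac78\E\|z_k-z_\ast\|^2\leqslant\E E_k\leqslant q^k\big(2\|z_0-z_\ast\|^2+64R^2\big).
\end{equation}
The resolvent is non-expansive, so $\eta R\leqslant(2+\eta L)\|z_0-z_\ast\|\leqslant3\|z_0-z_\ast\|$. The choice of $k_{\max}$ gives the required precision.

\textbf{Deterministic costs.} As long as $\theta_{k_0}<1$, an epoch multiplies $k_0+1$ by at least $1+1/P$. Later epochs have length at least $1/\beta$. There are thus $O(P\log(1/\eta)+\beta k_{\max})=O(P\ell)$ epochs, and each costs $O(N)$. Apart from sampling, an iteration costs $O(t_{\prox})$, because $B\tilde z_k$ is a combination of stored products. This accounts for the first and last terms of Eq.~\eqref{eq:cost}.

Let $\omega_k=\eta^2/s_k^2$, which satisfies $q\omega_{k+1}\leqslant\omega_k$. By Lemma~\ref{lem:gauss}, the remaining expected cost is at most a constant times
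\begin{equation}\label{eq:samp}
F^2\sum_k\omega_k\big(n\,\E\|\delta^x_k\|^2+\sqrt{nd}\,\E\|\delta_k^y\|^2\big).
\end{equation}

\textbf{The law of $u_k$ changes slowly.} The shifted sequence $(z_{k+1},w_{k+1})_k$ solves Eq.~\eqref{eq:iter} with perturbations $s_{k+1}\Sigma^{1/2}\xi_{k+1}$. We compare it with the solution $(z'_k,w'_k)$ started from $z'_{-1}=z'_0=w'_0=z_0$, with perturbations $s_k\Sigma^{1/2}\xi_{k+1}$. The latter has the same law as $(z_k,w_k)$; this is where the fixed noise law is essential.

For this pair, $\phi_k=(s_{k+1}-s_k)\Sigma^{1/2}\xi_{k+1}$ is independent of $a_k$, and $\E\|\phi_k\|^2\lesssim\eta^3R^2q^k$. Moreover, $\E E_0=\frac54\E\|z_1-z_0\|^2\lesssim\eta^2R^2$. Let $h_k=\|r_k\|_{L^2}=\|u_{k+1}-u'_k\|_{L^2}$, where $u'_k=z'_k-w'_k$. Eq.~\eqref{eq:sum} with weights $q^{-k}$ gives
\begin{equation}\label{eq:h}
\sum_kq^{-k}h_k^2\lesssim\eta^2R^2\ell/\beta .
\end{equation}
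Since $u'_k$ has the law of $u_k$, for each block $\bullet\in\{x,y\}$ and each deterministic vector $v$,
\begin{equation}\label{eq:slow}
\|u_k^\bullet-v\|_{L^2}\leqslant\|u^\bullet_{k+1}-v\|_{L^2}+h_k .
\end{equation}

\textbf{Prediction error.} Consider an epoch $J$ starting at $k_0$. We have $\delta_{k_0}=0$, so we may assume $|J|\geqslant2$, in which case $|J|\leqslant2\theta_{k_0}/\beta$. From $z_{j+1}-z_j=u_{j+1}-u_j+\beta u_j$, we get for $k\in J$, $k>k_0$:
\[\delta_k=(u_k-u_{k_0})+(u_k-u_{k-1})+\beta(u_{k-1}-u_{k_0})+\beta\sum_{j=k_0}^{k-1}(u_j-u_{k_0}).\]
The coefficients of the $u_j$ sum to zero, and their absolute values sum to at most $7$. We subtract $v=\E u_k^\bullet$ from each $u_j^\bullet$ and iterate Eq.~\eqref{eq:slow}, to obtain
\[\E\|\delta_k^\bullet\|^2\lesssim\var u_k^\bullet+|J|\sum_{j\in J}h_j^2 .\]
For $j,k\in J$ we have $\omega_k\lesssim\eta q^{-j}/(R^2\theta_{k_0}^2)$, because $|J|\leqslant2/\eta$. Summing over $k$ and over epochs, and using Eq.~\eqref{eq:h}, we get
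\begin{equation}\label{eq:pred}
\sum_k\omega_k\E\|\delta^\bullet_k\|^2\lesssim\sum_k\omega_k\var u_k^\bullet+\frac{\eta}{R^2\beta^2}\sum_jq^{-j}h_j^2\lesssim\sum_k\omega_k\var u_k^\bullet+\frac\ell{P^3}.
\end{equation}

\textbf{Fluctuations.} We first compare the trajectory with an independent copy. Then $E_0=0$, $\E\|r_k\|^2=2\var u_k$ and $\E\|\phi_k\|^2\leqslant4s_k^2$, so Eq.~\eqref{eq:sum} gives
\begin{equation}\label{eq:vy}
\sum_k\omega_k\var u_k\lesssim k_{\max}\eta^2/\beta=\ell/P .
\end{equation}
For the first block we need more. Let $\xi^y$ be the whole sequence $(\xi_j^y)_j$, and write
\[\var u_k^x\leqslant\E\var(u_k\,|\,\xi^y)+\var\E[u_k^x\,|\,\xi^y].\]
To bound the first term we resample only $\xi^x$. Then $\E\|\phi_k\|^2=2s_k^2\sqrt{d/n}$, and we get Eq.~\eqref{eq:vy} with an extra factor $\sqrt{d/n}$.

For the second term, Eq.~\eqref{eq:path} and the inequality $q^{k-j}s_j^2\leqslant s_k^2$ for $j\leqslant k$ show that $u_k$ is a Lipschitz function of $\xi^y$, with squared constant $O(s_k^2/(n\eta))$. By the Gaussian Poincar\'e inequality, each of the $d$ coordinates of $\E[u_k^x\,|\,\xi^y]$ has at most this variance. Hence
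\begin{equation}\label{eq:vx}
\sum_k\omega_k\var u_k^x\lesssim\ell\Big(\frac{\sqrt{d/n}}P+\frac dn\Big).
\end{equation}
By Eqs.~\eqref{eq:pred}--\eqref{eq:vx}, the quantity in Eq.~\eqref{eq:samp} is $O\big(F^2\ell\,(n/P^3+\sqrt{nd}/P+d)\big)$. \qed

\subsection{Acceleration (Theorem~\ref{th:acc})}\label{app:acc}

The subproblem satisfies (A)-(B)-(C), with $L$ and $F$ divided by $1+\tau$. Its proximal operator costs one call to that of $M$. Its solution is $z^+=(I+\tau^{-1}(A+B))^{-1}\bar z$, or $z^+=z_\ast$ if $\tau=0$. Thus $\|z^+-z_\ast\|\leqslant\frac\tau{1+\tau}\|\bar z-z_\ast\|$, and $\|z^+-\bar z\|\leqslant\|\bar z-z_\ast\|$ by firm non-expansiveness. By Minkowski's inequality, an outer step multiplies $\|\bar z-z_\ast\|_{L^2}$ by at most $1-\frac1{2(1+\tau)}$. We therefore need $O((1+\tau)\log\frac1\varepsilon)$ steps.

In each step, the logarithm in Eq.~\eqref{eq:cost} is $O(\log(1+L+\Pi))$. The bracket multiplied by $1+\tau=\Pi/P$ equals
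\[N\Pi+\frac{F^2}\Pi\Big(\frac n{P^2}+\sqrt{nd}+dP\Big)+(L+\Pi)\,t_{\prox}.\]
Our choice of $P$ gives $dP\leqslant\sqrt{nd}$ and $n/P^2\leqslant n/\Pi^2+d$. Finally, $F^2n=NT^2\leqslant N\Pi^4$ and $F^2\sqrt{nd}=NT^2\sqrt{d/n}\leqslant N\Pi^2$. The middle term is thus at most $4N\Pi$. \qed

\subsection{Data-independent sketches and finite memory (Theorem~\ref{th:sketch})}\label{app:sketch}

We run the accelerated algorithm from $0$, with $N=nd$ and $L=F=T\sqrt d$. We project each outer iterate on the unit ball, which does not increase its distance to $z_\ast$. Each run of Algorithm~\ref{algo}, which we call an attempt, receives its own segment of the sequence $(W_s)$, of fixed length, and its own uniformly random orthogonal matrices $H_1$ and $H_2$.

\textbf{Sketches.} The measurements in a segment are entries of $\tilde K=H_1KH_2^\top$. Those of odd rank cycle through the matrix, so that an exact product costs two passes. Those of even rank are independent and uniform. By concentration on the sphere, applied to $H_2$ and then to $H_1$, all entries of $\tilde K$ are bounded by some $\kappa=O(F\log n/\sqrt{nd})$ with probability at least $1/2$. We check this first, and discard the attempt if it fails.

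To estimate $K\delta=H_1^\top\tilde KH_2\delta$, each row $i$ runs the sampler of Appendix~\ref{app:gauss} on the random entries that fall in it, with $X=d\tilde K_{ij}(H_2\delta)_j$ and $b=d\kappa\|H_2\delta\|_\infty$. The rows receive independent sequences of uniform indices $j$, so the result is exactly Gaussian. The number of measurements that a row waits for one accepted value, divided by $n$, has exponential tails. All rows are thus finished after $O(n(1+b^2/\sigma^2)\log n)$ measurements on average. We treat $K^\top$ in the same way.

Given any accepted pair $(H_1,H_2)$, the vectors $\xi_k$ are independent and standard Gaussian. The trajectory is therefore independent of this pair, and $\E[d\|H_2\delta^x_k\|_\infty^2]\lesssim\E\|\delta^x_k\|^2\log n$. The same holds for $H_1\delta_k^y$, with $n$ in place of $d$. Hence the expected cost of Lemma~\ref{lem:gauss} is preserved up to a factor $O(\log^3n)$.

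\textbf{Memory.} We store $O(n)$ numbers, rounded to multiples of $n^{-c'}$ for a large constant $c'$. Signs are drawn from the exact measurements and Gaussian proposals are read from the seed, so the acceptance probabilities remain exact. We replace $R$ by a number in $[R+n^{-10},R+2n^{-10}]$. The cost analysis and Eq.~\eqref{eq:conv} hold for any such larger value, and now $s_k\geqslant n^{-O(1)}$.

Rounding perturbs each step of Eq.~\eqref{eq:iter} by $n^{O(1)-c'}$. By Eq.~\eqref{eq:path}, a step is non-expansive for the norm $\sqrt{E_k}$, and there are $n^{O(1)}$ steps. The iterates thus stay within $n^{O(1)-c'}$ of the exact trajectory driven by the same $(\xi_k)$. For $c'$ large, this has a negligible effect on the cost and on the precision.

\textbf{Truncation.} We also discard an attempt if it exhausts its segment, or if a stored number exceeds a large power of $n$. With segments four times longer than the bound on the expected cost, Markov's inequality and Eq.~\eqref{eq:conv} show that this has probability at most $1/2$. Conditioning on success thus at most doubles the expected squared error, which we compensate by halving the inner precision. Discarded attempts are repeated. We aim at an expected squared error of $1/(10n)$, and stop after a large constant times the expected number of attempts. Markov's inequality concludes the proof. \qed

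\section{Proof of the Lower Bound (Theorem~\ref{th:lower})}\label{app:lower}

The notation of this appendix is independent of the previous ones. We use the following standard facts.
\begin{itemize}
\item[(F1)] If $O$ is uniform on $SO(m)$, $m\geqslant3$, and $\psi$ is $1$-Lipschitz for the Frobenius norm, then $\pr(\psi(O)\geqslant\E\psi(O)+s)\leqslant e^{-\Omega(ms^2)}$. The same holds on the unit sphere of $\rb^m$~\cite{meckes}.
\item[(F2)] With the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$~\cite{meckes}. Let $\mu$ have density proportional to $e^{-\Phi}$, with $\mathrm{Ric}+\nabla^2\Phi\succcurlyeq\kappa>0$. Then $\var_\mu\psi\leqslant\kappa^{-1}\E_\mu\|\nabla\psi\|^2$ (Bakry--\'Emery), and $W_2^2(\nu,\mu)\leqslant2\kappa^{-1}\KL(\nu\|\mu)$ for every law $\nu$ (Otto--Villani), where $W_2$ is the Wasserstein distance~\cite{bgl}.
\item[(F3)] A centered Gaussian $m\times m'$ matrix $X$, with any covariance, satisfies $(\E\|X\|_{\op})^2\leqslant2\log(m+m')\max\{\|\E XX^\top\|_{\op},\|\E X^\top X\|_{\op}\}$~\cite{tropp}.
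\item[(F4)] Let $Z$ be $m\times m'$ with independent standard Gaussian entries, $m\geqslant m'$. Then $\E\|HZ\|_{\op}\leqslant\|H\|_F+\sqrt{m'}\|H\|_{\op}$ for any fixed $H$. The smallest singular value of $Z$ has mean at least $\sqrt m-\sqrt{m'}$. All its singular values are within $\sqrt{m'}+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$~\cite{ver}.
\end{itemize}

\subsection{Construction}

\textbf{Parameters.} We choose a small constant $c_0$, then a small constant $c_1$, and then the constants $c$ and $C$ of the theorem. Implicit constants may depend on $c_0$ once it is fixed. The assumptions force $n$ to be large, and $o(1)$ denotes a quantity that is as small as we wish when $C$ is large. We distinguish the \emph{tall case} $n\geqslant dT^2$, where we set $k=0$, from the \emph{balanced case} $n<dT^2$, where we set $k=\lceil10\log n\rceil$. Let
\[\alpha=\frac{c_0}{\log n},\qquad m=\Big\lfloor\frac{\alpha n}{2(k+1)}\Big\rfloor,\qquad d_0=\Big\lfloor\frac{\alpha d}{200(k+1)}\Big\rfloor .\]
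Set $n_0=m$ in the tall case and $n_0=d_0$ in the balanced case. Let $P$ be the largest multiple of $4$ not exceeding $c_1\max\{\sqrt T,T(d/n)^{1/4}\}/\log^2n$. The maximum is $\sqrt T$ in the tall case and $T(d/n)^{1/4}$ in the balanced case. Finally, let
\[\rho=\frac1{4P},\qquad \varrho^2=(k+1)P,\qquad\Lambda=24\varrho^2,\qquad\sigma=\frac T{12\sqrt n}.\]
Then $\Lambda\leqslant T/8$ and $P+1\leqslant d_0/2$. Using $\sqrt{d/n}>1/T$ in the balanced case, we have in both cases
\begin{equation}\label{eq:dims}
\rho^2n_0\geqslant\rho^2d_0\gtrsim d/T^2,\qquad\rho^2n_0d_0\gtrsim nd/T^3 .
\end{equation}

\textbf{The matrix.} All random objects drawn below are independent. Let $O_1,\dots,O_k$ be uniform on $SO(d_0)$, and let $\Gamma_1,\dots,\Gamma_k$ be $m\times d_0$ with independent $\Nc(0,1/m)$ entries. In the tall case, $G_0$ is a uniform $n_0\times d_0$ matrix with orthonormal columns. In the balanced case, $G_0=I$. Set $G=G_0O_k\cdots O_1$. For $x=(x^0,\dots,x^k)\in(\rb^{d_0})^{k+1}$, define
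\[K_0x=\big(x^0,\ G_0x^k,\ \Gamma_1(x^1-O_1x^0),\ \dots,\ \Gamma_k(x^k-O_kx^{k-1})\big).\]
This matrix has size $n_1\times d_1$, with $n_1\leqslant\alpha n$ and $d_1\leqslant\alpha d$. Let $U\in\rb^{n\times n_1}$ and $V\in\rb^{d\times d_1}$ be uniform with orthonormal columns, let $Z\in\rb^{n\times d}$ be standard Gaussian, and set
\begin{equation}\label{eq:K}
K=\Lambda\,UK_0V^\top+\sigma\,(Z-UU^\top ZVV^\top).
\end{equation}
By (F4), with probability $1-o(1)$ we have $\|Z\|_{\op}\leqslant3\sqrt n$, and all singular values of all $\Gamma_j$ lie in $[1/2,3/2]$. We then call the instance \emph{regular}. For a regular instance, $\|K_0\|_{\op}\leqslant4$ and $\|K\|_{\op}\leqslant T$.

\textbf{The convex set.} Let $v_0,\dots,v_P$ be uniformly random orthonormal vectors of $\rb^{d_0}$. In $\rb^{d_0}\times\rb^{n_0}$, consider the orthogonal subspaces $E_0=\mathrm{span}\{(v_0,0)\}$ and $E_j=\mathrm{span}\{(v_j,0),(0,Gv_{j-1})\}$ for $1\leqslant j\leqslant P$. For a point $p=(a,u)$, let $p_j$ be its projection on $E_j$, and $p_{>t}$ its projection on $(E_0+\dots+E_t)^\perp$. Define
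\begin{align*}
\mathcal D_s&=\big\{p:\ \|p_j\|\leqslant2\text{ for }j\leqslant s,\ \ \|p_{>s}\|\leqslant2\rho(P-s)\big\},\qquad\mathcal W_t=\mathrm{conv}(\mathcal D_0\cup\dots\cup\mathcal D_t),\\
\Cc_t&=\big\{(a,u)\in\mathcal W_t:\ \ip{v_0}a\geqslant1,\ \ \ip{v_j}a\geqslant\ip{Gv_{j-1}}u-\rho\ \text{ for }1\leqslant j\leqslant\min\{t,P-1\}\big\}.
\end{align*}
The set $\Cc_t$ depends only on $v_0,\dots,v_t$ and $Gv_0,\dots,Gv_{t-1}$. Let $\Cc=\Cc_P\times\{0\}\subset\rb^{n_1}$.

\textbf{The problem.} We take $M=f-g$, where
\[\textstyle f(Vx)=\frac12\|x\|^2,\qquad g(Uy)=\frac12\|y\|^2+\Lambda\max_{p\in\Cc}\ip py,\]
and $f,g$ are infinite outside the ranges of $V$ and $U$. Since $U^\top KV=\Lambda K_0$, the saddle point is $(Vx_\star,Uy_\star)$, where $x_\star$ minimizes
\[\Phi(x)=\tfrac12\|x\|^2+\tfrac{\Lambda^2}2\mathrm{dist}^2(K_0x,\Cc),\]
and $\|y_\star\|=\Lambda\,\mathrm{dist}(K_0x_\star,\Cc)$.

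The proximal operator of $f$ depends only on $V$. By Moreau's identity, that of $g$ is computed from $U$ and one projection on $\Cc_P$, at a point determined by $U$ and the arguments of the call. We refer to this point as the \emph{query}.

\subsection{Solution and projections}

Let $\mathcal Lv=(v,O_1v,\dots,O_k\cdots O_1v)$. The following lemma shows that the solution depends on the end of the chain, through the unit vector $\zeta=\frac{\sqrt2}\varrho\,\mathcal L\sum_{t=P/2}^{P-1}v_t$.

\begin{lemma}\label{lem:sol}
For a regular instance, $\|x_\star\|^2+\|y_\star\|^2\leqslant\varrho^2$ and $\ip\zeta{x_\star}>\varrho/3$.
\end{lemma}
\begin{proof}
The point $x=\mathcal L\sum_{t<P}v_t$ has norm $\varrho$ and satisfies $K_0x\in\Cc$. Thus $\|x_\star\|^2+\|y_\star\|^2=2\Phi(x_\star)\leqslant\varrho^2$, and $e=\mathrm{dist}(K_0x_\star,\Cc)\leqslant\varrho/\Lambda$.

Let $(a,u,0)$ be the projection of $K_0x_\star$ on $\Cc$. We have $\|a-x_\star^0\|\leqslant e$, $\|u-G_0x_\star^k\|\leqslant e$ and $\sum_j\|x_\star^j-O_jx_\star^{j-1}\|^2\leqslant4e^2$. Hence $\|u-Ga\|$ and all the norms $\|x_\star^j-O_j\cdots O_1a\|$ are at most $(2+2\sqrt k)e\leqslant1/(8\sqrt P)$. Summing the constraints of $\Cc_P$ gives, for $t<P$,
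\[\ip{v_t}a\geqslant1-P\rho-\sqrt P\,\|u-Ga\|\geqslant5/8 .\]
Therefore $\ip{O_j\cdots O_1v_t}{x_\star^j}\geqslant1/2$ for all $j$, and $\ip\zeta{x_\star}\geqslant\varrho/(2\sqrt2)$.
\end{proof}

Dividing $\Cc$ by $\varrho$ divides the saddle point by $\varrho$, and puts regular instances in $\mathcal P(n,d,T)$. We keep the scaling above, so the algorithm has to find $Vx_\star$ within distance $\varrho/3$.

\begin{lemma}\label{lem:wall}
Let $t<P$. If $\|q_j\|\leqslant\rho\|q_{>t}\|$ for all $j>t$, then $q$ has the same projection on $\Cc_t$ and on $\Cc_P$.
\end{lemma}
\begin{proof}
Let $p$ be the projection of $q$ on $\Cc_t$. This set is invariant under the orthogonal maps that fix $E_0+\dots+E_t$ pointwise, so $p_{>t}$ is a multiple of $q_{>t}$.

The point $(v_0,0)$ is interior to $\mathcal W_t$ and satisfies the linear constraints. Hence $q-p=\nu+\nu'$, where $\nu$ is normal to $\mathcal W_t$ at $p$, and $\nu'\in E_0+\dots+E_t$ is normal at $p$ to the polyhedron given by the linear constraints of $\Cc_t$. So $\nu_{>t}$ is also a multiple of $q_{>t}$. Both $p$ and $\nu$ thus satisfy the assumption made on $q$.

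For $j>t$ we get $\|p_j\|\leqslant\rho\|p_{>t}\|\leqslant2\rho^2P=\rho/2$. The remaining linear constraints therefore hold, and $p\in\Cc_P$. For $s>t$,
\[\max_{p'\in\mathcal D_s}\ip\nu{p'}=2\sum_{j\leqslant s}\|\nu_j\|+2\rho(P-s)\|\nu_{>s}\|\leqslant2\sum_{j\leqslant t}\|\nu_j\|+2\rho(P-t)\|\nu_{>t}\|=\max_{p'\in\mathcal D_t}\ip\nu{p'} .\]
Thus $\nu$ is normal to $\mathcal W_P$ at $p$, and $q-p$ is normal to $\Cc_P$ at $p$.
\end{proof}

\subsection{Information in a fraction of a pass}

From now on we fix the seed of the algorithm. We cut the sequence $(W_s)$ into \emph{windows} of $\lfloor\alpha nd\rfloor$ consecutive matrices. We identify $\rb^{n\times d}$ with $\rb^n\otimes\rb^d$. For a given window, let $\mathsf P$ be the orthogonal projector on the span of its matrices, and let $\mathsf M=\mathsf P(U\otimes V)$.

\begin{lemma}\label{lem:mask}
If $c_0$ is small enough, then $\|\mathsf M\|_{\op}\leqslant1/2$ with probability at least $1-2e^{-\Omega(d)}$.
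\end{lemma}
\begin{proof}
Let $\Gamma$ be $n\times n_1$ with independent $\Nc(0,1/n)$ entries. It has the law of $UH$, with $H$ independent of $U$ and distributed as $(\Gamma^\top\Gamma)^{1/2}$. By symmetry and (F4), $\E H$ is a multiple of the identity, at least $\frac12I$. By Jensen's inequality, $\E\psi(U)\leqslant2\E\psi(\Gamma)$ for every seminorm $\psi$. The same holds for $V$.

Fix $V$ and let $X=\mathsf P(\Gamma\otimes V)$. Then $\E XX^\top\preccurlyeq\alpha I$ and $\E X^\top X=I\otimes V^\top\bar{\mathsf P}V$, where $\bar{\mathsf P}$ is the average of the $n$ diagonal $d\times d$ blocks of $\mathsf P$. By (F3),
\[\E_U\|\mathsf M\|_{\op}\lesssim\sqrt{\log n}\,\big(\sqrt\alpha+\|\bar{\mathsf P}^{1/2}V\|_{\op}\big).\]
Since $0\preccurlyeq\bar{\mathsf P}\preccurlyeq I$ and $\tr\bar{\mathsf P}\leqslant\alpha d$, (F4) gives $\E\|\bar{\mathsf P}^{1/2}V\|_{\op}\leqslant4\sqrt\alpha$. Thus $\E\|\mathsf M\|_{\op}\leqslant1/4$ for $c_0$ small. Finally, $\|\mathsf M\|_{\op}$ is $1$-Lipschitz in $U$ and in $V$, and we apply (F1) to each in turn.
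\end{proof}

The next lemma bounds the approximate max-information, in the sense of~\cite{dwork}, between $G$ and the measurements of a window.

\begin{lemma}\label{lem:info}
Fix $U$ and $V$ such that $\|\mathsf M\|_{\op}\leqslant1/2$, and let $D$ be the vector of measurements of $K$ in the window. There is $\mathcal I\lesssim c_1^4\rho^2n_0d_0+\log n$ such that, for every measurable set $\mathcal E$,
\[\pr\big((G,D)\in\mathcal E\big)\leqslant e^{\mathcal I}\sup_{D'}\pr\big((G,D')\in\mathcal E\big)+n^{-3},\]
where the supremum is over deterministic vectors $D'$.
\end{lemma}
\begin{proof}
The vector $D$ is a function of $\mathsf PK$. By Eq.~\eqref{eq:K}, $\mathsf PK$ is $\Lambda\mathsf MK_0$ plus an independent Gaussian noise with covariance $\sigma^2(\mathsf P-\mathsf M\mathsf M^\top)\succcurlyeq\sigma^2\mathsf M\mathsf M^\top$. Let $Y=(\Lambda/\sigma)K_0+Z'$, with $Z'$ standard Gaussian. Jointly with $G$, the vector $\mathsf PK$ has the law of $\sigma\mathsf MY$ plus an independent noise. It thus suffices to show that the law of $(G,Y)$ is at most $e^{\mathcal I}$ times a product law with the same first marginal, up to a measure of mass $n^{-3}$.

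\emph{Tall case.} We compare the law of $Y$ given $G$ with the law obtained by replacing $G$ by $0$. The log-likelihood ratio has law $J/2+\sqrt J\xi\leqslant J+\max\{\xi,0\}^2/2$, with $\xi$ standard Gaussian and $J=\Lambda^2d_0/\sigma^2$. It exceeds $J+3\log n$ with probability at most $n^{-3}$. Moreover, $J/(\rho^2n_0d_0)\lesssim P^4\log n/T^2\leqslant c_1^4$.

\emph{Balanced case: the posterior.} Let $\nu^2=\Lambda^2/(\sigma^2m)$ and $\chi=\nu^2/(1+\nu^2)$. Then $\chi\lesssim P^2\log^4n/T^2\lesssim c_1^2\sqrt{d_0/m}$. The only entries of $Y$ that depend on $(O_j,\Gamma_j)$ are the noisy versions of $(\Lambda/\sigma)(-\Gamma_jO_j,\Gamma_j)$. After a change of sign and a division by $\sqrt{1+\nu^2}$, they form $m$ pairs $(p_i,p'_i)$. Given $O_j$, these pairs are independent, with $p_i\sim\Nc(0,I)$ and $p'_i\,|\,p_i\sim\Nc(\chi O_jp_i,(1-\chi^2)I)$.

Let $\mu_\Theta$ be the law on $SO(d_0)$ with density proportional to $\exp\tr(\Theta^\top O)$, so that $\mu_0$ is uniform. By Bayes' rule, given $Y$, the matrices $O_j$ are independent with laws $\mu_{\Theta_j}$, where $\Theta_j=\frac\chi{1-\chi^2}\sum_ip'_ip_i^\top$. The covariance of a pair has norm at most $2$. By (F4) in dimension $2d_0$, we have $\|\sum_ip'_ip_i^\top-m\chi O_j\|_{\op}\lesssim\sqrt{md_0}$ with probability at least $1-2e^{-d_0}$. For $c_1$ small, outside an event of probability $2ke^{-d_0}$, we thus have $\|\Theta_j\|_{\op}\leqslant d_0/16$ for all $j$. We fix such a value of $Y$.

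\emph{Balanced case: each factor contracts the information.} Let $\|\Theta\|_{\op}\leqslant d_0/16$. Along a geodesic $Oe^{sX}$, the second derivative of $\tr(\Theta^\top O)$ is $\tr(\Theta^\top OX^2)$, which is at most $\frac{d_0}{16}\|X\|_F^2$ in absolute value. So (F2) applies to $\mu_\Theta$ with $\kappa=d_0/8$. The Hessian of the log-partition function is the covariance of $O$. It is therefore at most $8/d_0$ on the convex set $\{\|\Theta\|_{\op}\leqslant d_0/16\}$, and on this set
\[\KL(\mu_\Theta\|\mu_{\Theta'})\leqslant\frac4{d_0}\|\Theta-\Theta'\|_F^2 .\]
Let $O\sim\mu_\Theta$, and let $X$ be an independent random rotation with law $\pi$. Given $X$, the product $OX$ has law $\mu_{\Theta X}$. Couple $X$ optimally with a uniform $X'$, and note that $OX'$ is uniform. By joint convexity of the divergence and by (F2),
\[\KL(\mathrm{law}(OX)\|\mu_0)\leqslant\E\,\KL(\mu_{\Theta X}\|\mu_{\Theta X'})\leqslant\frac4{d_0}\Big(\frac{d_0}{16}\Big)^2W_2^2(\pi,\mu_0)\leqslant\frac14\KL(\pi\|\mu_0).\]
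Since $\KL(\mu_{\Theta_1}\|\mu_0)\leqslant d_0^2$, the law of $G=O_k\cdots O_1$ given $Y$ has divergence at most $4^{1-k}d_0^2$ from $\mu_0$. By Pinsker's inequality, the law of $(G,Y)$ is within $n^{-3}$ in total variation of the product of its marginals. We can take $\mathcal I=0$.
\end{proof}

\subsection{Progress along the chain}

Suppose that the algorithm makes fewer than $\frac P4\lfloor\alpha nd\rfloor$ measurements and at most $Q=\lfloor\exp(cd/T^2)\rfloor$ proximal calls. We enforce these budgets for all possible answers by stopping it if needed. We show that it then succeeds on our random instance with probability at most $0.6$. This proves the theorem, since the instance is regular with probability $1-o(1)$, and $\alpha P\gtrsim(\sqrt T+T(d/n)^{1/4})/\log^3n$.

A configuration \emph{lies in} the window of its next measurement, so only $P/4$ windows occur. By Lemma~\ref{lem:mask}, up to an event of probability $o(1)$, we may fix $U$ and $V$ such that Lemma~\ref{lem:info} applies to all of them. For $t\geqslant-1$, let $\Fc_t$ be the $\sigma$-field generated by all the random matrices and by $v_0,\dots,v_t$.

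\textbf{A simulated run.} We run the algorithm with the true measurements and with modified projections. We keep a \emph{level} $t$, initially $0$. When a query $q=(a,u)$ satisfies
\begin{equation}\label{eq:test}
|\ip{Gv_t}u|>\tfrac\rho2\|q_{>t}\|,
\end{equation}
we increase the level by one. In all cases we then return the projection of $q$ on the set $\Cc_t$ of the current level. If the level reaches $P/2$, we stop and output $0$. Everything that happens until the level exceeds $t$, including the query that makes it do so, is $\Fc_t$-measurable.

\textbf{The simulation is faithful.} Consider a query $q=(a,u)$ formed at level $t$, and let $t<j\leqslant P$. The query is $\Fc_{j-1}$-measurable, and so are the first block of $q_{>j-1}$ and the second block of $q_{>j}$. Given $\Fc_{j-1}$, the vector $v_j$ is uniform on the unit sphere of a space of dimension at least $d_0/2$. By (F1), except with probability $4e^{-\Omega(\rho^2d_0)}$,
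\[|\ip{v_j}a|\leqslant\tfrac\rho2\|q_{>j-1}\|\qquad\text{and}\qquad|\ip{Gv_j}u|\leqslant\tfrac\rho2\|q_{>j}\| .\]
By Eq.~\eqref{eq:dims} and a union bound, for $c$ small this holds for all queries and all $j$ with probability $1-o(1)$. Then $\|q_j\|\leqslant\rho\|q_{>j-1}\|$ for all $j\geqslant t+2$, and also for $j=t+1$ if Eq.~\eqref{eq:test} fails. So Lemma~\ref{lem:wall} applies at the level used to answer the query. The simulated run therefore coincides with the true run, as long as it does not reach level $P/2$.

\textbf{Most levels outlast their window.} Let $\mathsf c_t$ be the configuration that issues the query raising the level to $t$, and let $\mathsf c_0$ be the initial configuration. Both $\mathsf c_t$ and the event that level $t$ is reached are $\Fc_{t-1}$-measurable. We call level $t<P/2$ \emph{short} if $\mathsf c_t$ and $\mathsf c_{t+1}$ exist and lie in the same window.

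\begin{lemma}\label{lem:short}
Each level is short with probability at most $1/50$.
\end{lemma}
\begin{proof}
Fix $t$, the vectors $v_0,\dots,v_{t-1}$, and a window. Let $w=(Gv_0,\dots,Gv_{t-1})$. Take any configuration $\mathsf c$ in the window, any vector $D$ of measurements for the window, and any unit vector $v$ orthogonal to $v_0,\dots,v_{t-1}$. Run the algorithm from $\mathsf c$ until it stops or leaves the window, with the measurements $D$, and with projections on the set $\Cc_t$ built from $v_t=v$. For each query $(a,u)$, normalize the component of $u$ orthogonal to $w$, leaving it at zero if it vanishes. This gives at most $Q$ vectors $\hat u_i(v)$, which depend on $G$ only through $w$. Define
\[\Psi_{\mathsf c,D}(G)=\E_v\max_i|\ip{\hat u_i(v)}{Gv}|,\]
where $v$ is uniform and an empty maximum is zero.

First let $\mathsf c$ and $D$ be deterministic, and condition on $w$. On the orthogonal complement of $v_0,\dots,v_{t-1}$, we can write $G=OG'$, with $G'$ a fixed isometry and $O$ a uniform rotation of $w^\perp$. For each $v$, the vector $OG'v$ is uniform on the unit sphere of $w^\perp$. By (F1) and Eq.~\eqref{eq:dims}, for $c$ small,
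\[\E_O\Psi_{\mathsf c,D}\leqslant O\big(\sqrt{\log(2Q)/n_0}\big)\leqslant\rho/400 .\]
Moreover, $\E_v\|(O-O')G'v\|\leqslant\|O-O'\|_F/\sqrt{d_0-t}$, so $\Psi_{\mathsf c,D}$ is $\sqrt{2/d_0}$-Lipschitz in $O$. By (F1),
\[\pr\big(\Psi_{\mathsf c,D}(G)>\rho/200\big)\leqslant e^{-\Omega(\rho^2n_0d_0)} .\]

A window contains at most $2^S(Q+1)nd$ configurations, with $S\leqslant c\,nd/T^3$. By Eq.~\eqref{eq:dims}, for $c$ small, a bound of the same form holds for $\max_{\mathsf c}\Psi_{\mathsf c,D}(G)$. We now apply Lemma~\ref{lem:info}, noting that $v_0,\dots,v_{t-1}$ are independent of $(G,K)$. For $c_1$ small, the factor $e^{\mathcal I}$ is absorbed by the exponent. Thus, for the \emph{true} measurements $D$, we have $\max_{\mathsf c}\Psi_{\mathsf c,D}(G)\leqslant\rho/200$ except with probability $2n^{-3}$. This holds for all windows simultaneously on an event of $\Fc_{t-1}$ with probability $1-o(1)$.

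If level $t$ is short, the run above with $\mathsf c=\mathsf c_t$ and $v=v_t$ contains a query satisfying Eq.~\eqref{eq:test}. Then $|\ip{\hat u_i(v_t)}{Gv_t}|>\rho/2$ for some $i$. Given $\Fc_{t-1}$, Markov's inequality bounds the probability of this by $2\Psi_{\mathsf c_t,D}(G)/\rho$, which is at most $1/100$ on the event above.
\end{proof}

\textbf{End of the proof.} A level that is completed and is not short contains a change of window, so there are fewer than $P/4$ such levels. Reaching level $P/2$ thus requires more than $P/4$ short levels. By Lemma~\ref{lem:short} and Markov's inequality, this has probability at most $1/25$.

The output $\hat x$ of the simulated run is $\Fc_{P/2-1}$-measurable. Given this $\sigma$-field, $\zeta$ and $-\zeta$ have the same law, so $\ip{V\zeta}{\hat x}\leqslant0$ with probability at least $1/2$. In that case, Lemma~\ref{lem:sol} gives $\|\hat x-Vx_\star\|>\varrho/3$ for a regular instance. The true run therefore succeeds with probability at most $\frac12+\frac1{25}+o(1)\leqslant0.6$. This bound holds for every seed, hence also on average over the seed. \qed

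\end{document}
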